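# A SHARP THRESHOLD FOR MAXIMUM RATIO SELECTION VIA DIRECTIONAL REGRESSION WITH NORMAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The maximum ratio criterion of Yu and Dong (2016) ranks $p$ predictors by directional regression test statistics and cuts the ranking at the largest consecutive ratio. Its consistency has been studied for a fixed distribution. We allow any $p<n$ and vanishing signals. We assume normal predictors with bounded variances and a bounded precision matrix, a bounded structural dimension, a fixed number of nonvanishing slices, and at least $\max(2,p^c)$ inactive predictors for some $c>0$. If consecutive active signals have bounded ratios and $\theta$ is the weakest, the criterion is consistent if and only if $(n-p)^2\theta/(n\log p)\to\infty$. At the critical order, when $p^{o(1)}$ predictors are active and the gap below them exceeds the gaps among them, the probability of correct selection tends to an Euler product, apart from one boundary regime. Discarding about $\log p$ ratios raises this limit to one. For a fixed nondegenerate distribution satisfying the usual linearity, constant variance and coverage conditions, moments of order $8/3$ suffice for consistency, and no smaller order does.

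*Key words and phrases:* Directional regression, diverging dimension, marginal coordinate test, maximum ratio criterion, Poisson approximation.

## 1. Introduction

Let $Y$ be a response and $\mathbf X=(X_1,\ldots,X_p)^{\mathrm T}$ a predictor. Model-free variable selection seeks the active set $\mathcal A$ of coordinates on which the conditional distribution of $Y$ given $\mathbf X$ depends, with no assumption on the form of the dependence. Cook (2004) approached this problem through the marginal coordinate hypotheses

$$H_0:i\in\mathcal A^c\quad\text{versus}\quad H_a:i\in\mathcal A. \tag{1.1}$$

Yu and Dong (2016) built a statistic for (1.1) from directional regression (Li and Wang (2007)). They proposed to estimate $\mathcal A$ by the maximum ratio criterion (MRC), which needs no penalty or significance level. Their Theorem 2 states that the MRC is consistent when the distribution of $(\mathbf X,Y)$ is fixed and the sample size $n$ grows.

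Two lines of related work deal with growing dimension. Jiang and Liu (2014), Yu, Dong, and Zhu (2016), and Yu, Dong, and Shao (2016) give sufficient conditions for model-free selection or screening with $p>n$, using sparsity and thresholds or penalties. Zhao and Xing (2022) control the false discovery rate for coordinate tests based on sliced inverse regression. Ratio rules have been used for dimension determination (Luo, Wang, and Tsai (2009); Lam and Yao (2012)) and for screening (Huang, Li, and Wang (2014)). Their known difficulty is that the ratio of two null quantities can be large. A common remedy is to add a ridge; see Xia, Xu, and Zhu (2015) and Zhu, Wang, and Zhu (2016). We know of no earlier necessary and sufficient condition for consistency of the MRC, and no formula for its probability of success.

We make three contributions, all for the directional regression statistic. The first two assume conditions (A1)–(A3) of Section 3. These cover normal predictors with a bounded precision matrix, which need not be sparse.

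First, we find when the unmodified MRC is consistent. If consecutive active signals have bounded ratios, the exact condition is $(n-p)^2\theta/(n\log p)\to\infty$, where $\theta$ is the weakest signal. For signals of constant size this permits $p/n\to1$, with the boundary at $n-p\asymp(n\log n)^{1/2}$. Most of the predictors may be active.

Second, we describe the critical window when $p^{o(1)}$ predictors are active. We find the constant at which the ranking starts to separate active from inactive predictors. Above it, provided the gaps among active signals are smaller than the separating gap and one boundary regime is excluded, the success probability tends to $\prod_{j\ge1}(1-\rho^{-sj})$ for explicit $\rho$ and $s$. A trimmed criterion succeeds there with probability tending to one.

Third, we return to fixed distributions without normality, and show that $8/3$ is the critical order of moments. This also shows that the moment assumption printed in Theorem 2 of Yu and Dong (2016) is insufficient for the directional regression statistic.

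Section 2 reviews the procedure. Section 3 studies the statistics in growing dimension, and Section 4 contains the main theorems. Examples are in Section 5, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. Review of the Directional Regression Statistic

Write $\boldsymbol\mu=E(\mathbf X)$, $\boldsymbol\Sigma=\mathrm{Var}(\mathbf X)$ and $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}=(\omega_{ij})$. We assume that the central space exists. Let $\boldsymbol\beta\in\mathbb R^{p\times d}$ be a basis of it with $\boldsymbol\beta^{\mathrm T}\boldsymbol\Sigma\boldsymbol\beta=\mathbf I_d$, and put $\mathbf F=\boldsymbol\beta^{\mathrm T}(\mathbf X-\boldsymbol\mu)$. Then $Y$ and $\mathbf X$ are independent given $\mathbf F$. An index $i$ is inactive exactly when the $i$th row $\mathbf b_i^{\mathrm T}$ of $\boldsymbol\beta$ vanishes (Yu and Dong (2016, Lemma A.2)). Two standard conditions are the following.

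(C1) $E(\mathbf X|\mathbf F)$ is affine in $\mathbf F$.

(C2) $\mathrm{Var}(\mathbf X|\mathbf F)$ is nonrandom.

Let $J_1,\ldots,J_H$, $H\ge2$, be a nonrandom partition of the range of $Y$, with $R_h=I(Y\in J_h)$ and $p_h=E(R_h)>0$. With $\mathbf W=\boldsymbol\Omega(\mathbf X-\boldsymbol\mu)$, define

$$\tau_{i,1}=\sum_{h=1}^Hp_h\{E(W_i^2|Y\in J_h)-\omega_{ii}\}^2,\qquad \tau_{i,2}=\sum_{h=1}^Hp_h\{E(W_i|Y\in J_h)\}^2 .$$

Let $\hat\tau_{i,1}$ and $\hat\tau_{i,2}$ be the same functionals of the empirical distribution of $n$ independent observations. The statistic of Yu and Dong (2016) and the corresponding signal are

$$T_i=2n\hat\tau_{i,1}+4n\hat\tau_{i,2},\qquad \theta_i=2\tau_{i,1}+4\tau_{i,2}.$$

Under (C1) and (C2), $\theta_i=0$ on $\mathcal A^c$. The coverage conditions in their Theorem 2 imply $\theta_i>0$ on $\mathcal A$.

Order the statistics as $T_{(1)}\ge\cdots\ge T_{(p)}$ and put $r_i=T_{(i)}/T_{(i+1)}$. The MRC takes $\hat q=\arg\max_{i<p}r_i$ and selects the set $\hat{\mathcal A}$ of the $\hat q$ top-ranked predictors. If the procedure is undefined, we count it as a failure.

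Let $q=|\mathcal A|$, and let $\theta_{(1)}\ge\cdots\ge\theta_{(q)}$ be the active signals. We use the notation

$$m=p-q,\qquad \nu=n-p,\qquad \kappa=n/\nu,\qquad k=H-1.$$

Put $\boldsymbol\mu_h=E(\mathbf F|Y\in J_h)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_hp_h\boldsymbol\mu_h\boldsymbol\mu_h^{\mathrm T}$, continued by zeros. These are the eigenvalues of sliced inverse regression.

## 3. The Statistics in Growing Dimension

The distribution and the slices may now change with $n$, while $H$ stays fixed. We assume that the following hold for some constant $K$.

(A1) The vector $\mathbf X-\boldsymbol\mu-\boldsymbol\Sigma\boldsymbol\beta\mathbf F$ is normal and independent of $\mathbf F$. Also $d\le K$, $E|\mathbf F|^4\le K$, $\min_hp_h\ge1/K$ and $\lambda_1\le1-1/K$.

(A2) The smallest eigenvalue of $\boldsymbol\Sigma$ is at least $1/K$, and $\max_i\mathrm{Var}(X_i)\le K$.

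(A3) $p<n$, $q\ge1$, $\theta_{(q)}>0$ and $m\ge\max(2,p^{1/K})$.

A normal $\mathbf X$ satisfies (A1) whenever $d$ is bounded and the $p_h$ are bounded below. Indeed, within each slice a unit linear combination of $\mathbf F$ then has a bounded density. Its conditional variance is therefore bounded below, which keeps $\lambda_1$ away from one. Condition (A2) allows the largest eigenvalue of $\boldsymbol\Sigma$ to diverge, as in a factor model.

**Proposition 1.** *If (A1)–(A3) hold and $\nu\ge n^{1/4}$, then*
$$\max_{i\in\mathcal A}\big|\sqrt{T_i}-\sqrt{n\theta_i}\big|=O_P\big(\kappa\sqrt{\log(q+1)}\big).$$

The inactive statistics need a finer analysis, because the MRC depends on every gap between them. Order them upward as $T_{[1]}\le\cdots\le T_{[m]}$, and put

$$\mathcal R_j=\max_{j\le l<m}T_{[l+1]}/T_{[l]}.$$

Define the noise level $u_n$ by

$$\sum_{i\in\mathcal A^c}\exp\Big(-\frac{u_n}{2w_i}\Big)=1,\qquad w_i=4\max\{\kappa^2\omega_{ii}^2,\ \kappa\omega_{ii}(1-\lambda_k)\}. \tag{3.1}$$

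Since $1/K\le\omega_{ii}\le K$, we have $w_i\asymp\kappa^2$ and $u_n\asymp\kappa^2\log p$. The limit laws involve the exponent

$$s=\begin{cases}k,&\text{if } m\kappa^{-k/2}\to\infty,\\ k/2,&\text{if } m\kappa^{-k/2}\to0.\end{cases} \tag{3.2}$$

The first case applies whenever $p\to\infty$ and $\limsup p/n<1$.

**Proposition 2.** *Suppose (A1)–(A3) hold, $p\to\infty$ and $\nu\ge n^{1/4}$.*

(a) *$T_{[m]}/u_n\to1$ in probability.*

(b) *$\mathcal R_1=O_P(1)$, and $\lim_{j\to\infty}\limsup_nP(\mathcal R_j>a)=0$ for every $a>1$.*

(c) *$\liminf_nP(\mathcal R_1>x)>0$ for every $x>1$.*

(d) *In either case of (3.2), $P(\mathcal R_1\le x)\to\prod_{j\ge1}(1-x^{-sj})$ for every $x>1$.*

Thus large null ratios do occur, but only at the very bottom of the ranking. The product in (d) is classical for independent variables, where it describes the largest exponential spacing (Devroye (1984)). Ipsen, Maller, and Resnick (2019) treat the corresponding ratios of Poisson points. The work here is to obtain it for statistics that share one inverse sample covariance matrix, and to control all their gaps at once.

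## 4. The Maximum Ratio Criterion

Define

$$\Lambda_n=\frac{(n-p)^2\,\theta_{(q)}}{n\log p},\qquad \Delta_n=\max_{j<q}\frac{\theta_{(j)}}{\theta_{(j+1)}},$$

with $\Delta_n=1$ if $q=1$.

**Theorem 1.** *Suppose (A1)–(A3) hold.*

(a) *If $\Lambda_n/\Delta_n\to\infty$, then $P(\hat{\mathcal A}=\mathcal A)\to1$.*

(b) *If $P(\hat{\mathcal A}=\mathcal A)\to1$, then $\Lambda_n\to\infty$ and $\liminf\Lambda_n/\Delta_n>0$.*

*In particular, when $\Delta_n$ is bounded, the MRC is consistent if and only if $\Lambda_n\to\infty$.*

The theorem covers all sequences $p<n$, from fixed $p$ to $p=n-1$. When $\Lambda_n\asymp1$, more can be said. Let $\tilde{\mathcal A}$ be the trimmed MRC, which maximizes $r_i$ only over $i\le p-\lceil\log p\rceil$.

**Theorem 2.** *Suppose (A1)–(A3) hold, $p\to\infty$, $\log q=o(\log p)$, and $n\theta_{(q)}/u_n\to\rho\in(0,\infty)$.*

(a) *If $\rho<1$, then with probability tending to one no cut of the ranking equals $\mathcal A$.*

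(b) *If $\rho>\limsup\Delta_n$ and either case of (3.2) holds, then*
$$P(\hat{\mathcal A}=\mathcal A)\longrightarrow\prod_{j=1}^\infty(1-\rho^{-sj}).$$

(c) *If $\rho>\limsup\Delta_n$, then $P(\tilde{\mathcal A}=\mathcal A)\to1$. For arbitrary $\Delta_n$ and any fixed $a\in(1,\rho)$, cutting at the last $i\le p-\lceil\log p\rceil$ with $r_i>a$ is also consistent.*

By (a) and (c), $\rho=1$ is the exact boundary for rules that cut this ranking. The trimmed MRC reaches it when $\Delta_n\to1$, without estimating $u_n$. The second rule in (c) borrows the idea of thresholding ratios from Zhu, Wang, and Zhu (2016), but needs no ridge.

Our last result does not assume (A1)–(A3).

**Theorem 3.** *Let the distribution and the slices be fixed. Suppose (C1) and (C2) hold, $1\le q<p$, $\theta_i>0$ on $\mathcal A$, and some $R_h$ is not almost surely an affine function of $\mathbf X$.*

(a) *If $E|\mathbf X|^{8/3}<\infty$, then $P(\hat{\mathcal A}=\mathcal A)\to1$.*

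(b) *For each $0<r<8/3$ there is such a distribution, with $p=3$ and $E|\mathbf X|^r<\infty$, for which $P(\hat{\mathcal A}=\mathcal A)\to0$.*

The condition on $R_h$ is automatic if $\mathbf X$ has a density. Part (a) does not need the fourth moments behind the central limit theorem for $\hat\tau_{i,1}$. The example in (b) satisfies all the printed hypotheses of Theorem 2 of Yu and Dong (2016). Those hypotheses restrict only conditional expectations given $Y$, and so do not control the tails of an inactive predictor.

## 5. Examples

### 5.1. Dimension close to the sample size

Let $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$. Suppose $Y$ follows a fixed model in the first $q$ coordinates, with $\theta_{(q)}>0$. By Theorem 1, the MRC is consistent exactly when $(n-p)/(n\log n)^{1/2}\to\infty$.

Here $u_n=8\kappa^2\log m$. If $n-p\sim c(n\log n)^{1/2}$, then $\rho=c^2\theta_{(q)}/8$ and $m\kappa^{-k/2}\asymp n^{1-k/4}(\log n)^{k/4}$. Hence $s=H-1$ for $H\le5$, and $s=(H-1)/2$ for $H\ge6$. With equal active signals and $\rho=2$, the limiting success probabilities are about $0.289$, $0.934$ and $0.792$ for $H=2$, $5$ and $6$. The trimmed MRC has limit one in all three cases.

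### 5.2. Comparison with arbitrary procedures

Let $Y=\delta X_j+\epsilon$, where $(\mathbf X,\epsilon)$ is standard normal and $j$ is unknown. Slice by the sign of $Y$. Then $\theta_j=8\delta^2/\{\pi(1+\delta^2)\}$.

The Kullback–Leibler divergence between the sample distributions for two values of $j$ is $n\delta^2$. Fano's inequality, used as in Wainwright (2009), shows that every selector has worst-case error at least $1-(n\delta^2+\log2)/\log p$. Thus, as $p\to\infty$, no procedure is consistent for all $j$ if $\theta_j=o(n^{-1}\log p)$. When $\limsup p/n<1$, the trimmed MRC attains the order $n^{-1}\log p$ in this model. The original MRC needs an additional factor that may diverge arbitrarily slowly.

## 6. Discussion

Theorems 1 and 2 use normality outside the central space, which is stronger than (C1) and (C2). We do not know whether the same thresholds hold for general light-tailed predictors. We have not treated growing $H$, data-dependent slices, or the versions of the MRC based on other dimension reduction methods.

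The statistic is undefined for $p\ge n$, but it can follow a screening step on an independent sample. Deleting inactive predictors preserves (A1), (A2) and the active signals. Suppose that, with probability tending to one, the screened set contains $\mathcal A$ and has size between $\max(4,2q)$ and $n/2$. Theorem 1(a) then gives consistency if $n\theta_{(q)}/(\Delta_n\log n)\to\infty$.

## Appendix: proofs

Conditions (A1)–(A3) are in force until the proof of Theorem 3, and $n$ is large. For an index set $\mathcal I$ of size $\ell$, a subscript $\mathcal I$ denotes the principal submatrix. By (A2),

$$\sum_j\omega_{ij}^2\le K^2,\qquad (\ell K)^{-1}\mathbf I\preceq(\boldsymbol\Sigma_{\mathcal I})^{-1}\preceq\boldsymbol\Omega_{\mathcal I}\preceq K\mathbf I. \tag{A.1}$$

Consider the event that the sample means of $R_h$, $\mathbf FR_h$ and $\mathbf F\mathbf F^{\mathrm T}R_h$ are all within $Dn^{-1/2}$ of their expectations. Its probability is $1-O(D^{-2})$ by Chebyshev's inequality. We condition on a realization of $(\mathbf F_j,Y_j)_{j\le n}$ in this event. All estimates below are uniform over such realizations. The unconditional statements follow by integrating and letting $D\to\infty$, or by taking one large $D$ when only a positive lower bound is claimed. Positive constants $c$ and $C$ may depend on $K$, $H$, $D$ and the fixed numbers $\ell$ and $a$ below.

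Let $\mathbb X$ be the centered $n\times p$ data matrix, and let $\mathbb F=\mathbb X\boldsymbol\beta$. Let $\mathbf D_h$ be the coordinate projection of $\mathbb R^n$ onto the $n_h=n\hat p_h$ observations in slice $h$, and put $\mathbf a_h=n_h^{-1/2}\mathbf D_h\mathbf 1$. For $\mathbf z\perp\mathbf 1$, define $Q(\mathbf z),L(\mathbf z)\in\mathbb R^H$ by

$$Q_h(\mathbf z)=\sqrt{n/\hat p_h}\,\big(|\mathbf D_h\mathbf z|^2-\hat p_h|\mathbf z|^2\big),\qquad L_h(\mathbf z)=\sqrt n\,\mathbf a_h^{\mathrm T}\mathbf z.$$

Both vectors are orthogonal to $(\hat p_h^{1/2})_{h\le H}$, and we identify that hyperplane isometrically with $\mathbb R^k$. With $\mathbf z_i=\sqrt n\,\mathbb X(\mathbb X^{\mathrm T}\mathbb X)^{-1}\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector, the definition of $T_i$ reads

$$T_i=2|Q(\mathbf z_i)|^2+4|L(\mathbf z_i)|^2 .$$

Let $\mathcal L$ be the orthogonal complement of $\mathbf 1$ and the columns of $\mathbb F$. We write $\mathbf P$ with a subscript for an orthogonal projection. If $\mathbf x$ is uniform on the unit sphere of $\mathcal L$, then $E|\mathbf D_h\mathbf x|^2=\hat p_h+O(n^{-1})$, because $\mathcal L$ has bounded codimension. A 1-Lipschitz function on this sphere deviates from its mean by more than $C(t/n)^{1/2}$ with probability at most $Ce^{-t}$ (Ledoux (2001)). Hence, for a fixed unit vector $\mathbf g$ and $t\ge1$,

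$$P\big\{|Q(\mathbf x)|+|L(\mathbf x)|+\sqrt n\,|\mathbf g^{\mathrm T}\mathbf x|>C\sqrt t\big\}\le Ce^{-t}. \tag{A.2}$$

Choose $\boldsymbol\alpha\in\mathbb R^{p\times(p-d)}$ with $(\boldsymbol\beta,\boldsymbol\alpha)^{\mathrm T}\boldsymbol\Sigma(\boldsymbol\beta,\boldsymbol\alpha)=\mathbf I_p$, and denote its rows by $\mathbf v_i^{\mathrm T}$. Then $\omega_{ij}=\mathbf b_i^{\mathrm T}\mathbf b_j+\mathbf v_i^{\mathrm T}\mathbf v_j$. By (A1), the matrix $\mathbb N$ with rows $(\mathbf X_j-\boldsymbol\mu)^{\mathrm T}\boldsymbol\alpha$ has independent standard normal entries under our conditioning. Put

$$\mathbb G=\mathbf P_{\mathcal L}\mathbb N,\qquad \mathbf f_i=\sqrt n\,\mathbb F(\mathbb F^{\mathrm T}\mathbb F)^{-1}\mathbf b_i,\qquad \tilde{\mathbf v}_i=\mathbf v_i-n^{-1/2}\mathbb N^{\mathrm T}\mathbf f_i .$$

**Lemma A.1.** (a) *We have $\mathbf z_i=\mathbf f_i+\mathbf y_i$, where $\mathbf y_i=\sqrt n\,\mathbb G(\mathbb G^{\mathrm T}\mathbb G)^{-1}\tilde{\mathbf v}_i$. Uniformly in $i$, $\theta_i\le C$, $|\mathbf f_i|^2=|\mathbf b_i|^2+O(n^{-1/2})$, and*
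$$\{2|Q(\mathbf f_i)|^2+4|L(\mathbf f_i)|^2\}^{1/2}=\sqrt{n\theta_i}+O(1).$$

(b) *Condition also on $\tilde{\mathbf V}=(\tilde{\mathbf v}_i)_{i\in\mathcal I}$, and suppose it has rank $\ell=|\mathcal I|$. Then $(\mathbf y_i)_{i\in\mathcal I}=\sqrt\kappa\,\mathbf U\boldsymbol\Psi^{1/2}$, where $\mathbf U$ is a uniform orthonormal $\ell$-frame in $\mathcal L$ independent of $\boldsymbol\Psi$, and*
$$\nu\boldsymbol\Psi^{-1}\sim\mathrm{Wishart}_\ell\big(\nu+\ell-1,\ (\tilde{\mathbf V}^{\mathrm T}\tilde{\mathbf V})^{-1}\big).$$

**Proof of Lemma A.1.** The column space of $\mathbb X$ is the orthogonal sum of those of $\mathbb F$ and $\mathbb G$. Since $\mathbb F^{\mathrm T}\mathbf z_i=\sqrt n\,\mathbf b_i$, the first component of $\mathbf z_i$ is $\mathbf f_i$. The second component satisfies $\mathbb G^{\mathrm T}\mathbf y_i=\boldsymbol\alpha^{\mathrm T}\mathbb X^{\mathrm T}(\mathbf z_i-\mathbf f_i)=\sqrt n\,\tilde{\mathbf v}_i$, which gives its formula.

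Since $|\mathbf b_i|^2\le K$, the conditioning event gives the expansion of $|\mathbf f_i|^2$, and also

$$Q_h(\mathbf f_i)=\sqrt{np_h}\,\mathbf b_i^{\mathrm T}\{E(\mathbf F\mathbf F^{\mathrm T}|Y\in J_h)-\mathbf I\}\mathbf b_i+O(1),\qquad L_h(\mathbf f_i)=\sqrt{np_h}\,\mathbf b_i^{\mathrm T}\boldsymbol\mu_h+O(1).$$

The variable $W_i-\mathbf b_i^{\mathrm T}\mathbf F$ is centered and independent of $(\mathbf F,Y)$. The two leading vectors therefore have squared norms $n\tau_{i,1}$ and $n\tau_{i,2}$, both at most $Cn$. This proves (a).

As $\mathbf f_i\perp\mathcal L$, the matrices $\mathbb G$ and $\tilde{\mathbf V}$ are independent. The law of $(\mathbf y_i)_{i\in\mathcal I}$ is invariant under orthogonal maps of $\mathcal L$, so its polar frame is uniform and independent of its Gram matrix $\kappa\boldsymbol\Psi$. Finally, if $\mathbf A\sim\mathrm{Wishart}_r(N,\mathbf I)$, then $(\tilde{\mathbf V}^{\mathrm T}\mathbf A^{-1}\tilde{\mathbf V})^{-1}\sim\mathrm{Wishart}_\ell(N-r+\ell,(\tilde{\mathbf V}^{\mathrm T}\tilde{\mathbf V})^{-1})$ (Muirhead (1982, Theorem 3.2.11)). Apply this to $\mathbb G^{\mathrm T}\mathbb G$, with $N=n-1-d$ and $r=p-d$. ∎

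**Proof of Proposition 1.** We have
$$Q_h(\mathbf z_i)=Q_h(\mathbf f_i)+Q_h(\mathbf y_i)+2\sqrt{n/\hat p_h}\,\mathbf f_i^{\mathrm T}(\mathbf D_h-\hat p_h\mathbf I)\mathbf y_i.$$
By (A.2) and Lemma A.1, with probability at least $1-Ce^{-t}$,

$$|Q(\mathbf z_i)-Q(\mathbf f_i)-Q(\mathbf y_i)|+|L(\mathbf y_i)|\le C|\mathbf y_i|\sqrt t,\qquad |Q(\mathbf y_i)|\le C|\mathbf y_i|^2\sqrt t. \tag{A.3}$$

Also $|\mathbf y_i|^2=n|\tilde{\mathbf v}_i|^2/\chi^2_\nu$. Chi-squared tail bounds give $P(|\tilde{\mathbf v}_i|>C)\le e^{-n}$ and $P(\chi^2_\nu<\nu/2)\le e^{-\nu/16}$. The triangle inequality yields, for every $i$,

$$P\big\{|\sqrt{T_i}-\sqrt{n\theta_i}|>C\kappa\sqrt t\big\}\le Ce^{-t},\qquad 1\le t\le\nu/16. \tag{A.4}$$

A union bound over $\mathcal A$ completes the proof. ∎

We next need a normal approximation with small *relative* error, since the events of interest have probability as small as a power of $1/p$.

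The Gram matrix of $\mathbf P_{\mathcal L}\mathbf a_1,\ldots,\mathbf P_{\mathcal L}\mathbf a_H$ annihilates $(\hat p_h^{1/2})_h$. Its $(g,h)$ entry is
$$I(g=h)-\sqrt{p_gp_h}\,(1+\boldsymbol\mu_g^{\mathrm T}\boldsymbol\mu_h)+O(n^{-1/2}).$$
Its restriction $\mathbf B$ to $\mathbb R^k$ thus has eigenvalues $1-\lambda_j+o(1)$, $j\le k$, all in $[c,1]$.

For a positive definite $\ell\times\ell$ matrix $\boldsymbol\Psi$, let $\Phi_{\boldsymbol\Psi}$ be the law of a centered normal family $(\boldsymbol\xi_j,\boldsymbol\zeta_j)_{j\le\ell}$ in which the $\boldsymbol\xi$'s are independent of the $\boldsymbol\zeta$'s, and

$$\mathrm{Cov}(\boldsymbol\xi_j,\boldsymbol\xi_l)=\Psi_{jl}^2\,\mathbf I_k,\qquad \mathrm{Cov}(\boldsymbol\zeta_j,\boldsymbol\zeta_l)=\Psi_{jl}\,\mathbf B.$$

If the eigenvalues of $\boldsymbol\Psi$ are bounded away from zero and infinity, the Schur product theorem shows that the same holds for this covariance. Write $P_1\approx P_2$ if, for all Borel sets $\mathcal B$,
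$$|P_1(\mathcal B)-P_2(\mathcal B)|\le Cn^{-1/9}P_2(\mathcal B)+Ce^{-c\log^2n}.$$

**Lemma A.2.** *Fix $\ell$.*

(a) *Let $\mathbf U$ be a uniform orthonormal $\ell$-frame in $\mathcal L$, let $\boldsymbol\Psi$ be nonrandom, and let $\mathbf x_j$ be the columns of $\mathbf U\boldsymbol\Psi^{1/2}$. The law of $(Q(\mathbf x_j)/\sqrt2,\ L(\mathbf x_j))_{j\le\ell}$ is $\approx\Phi_{\boldsymbol\Psi}$, uniformly in $\boldsymbol\Psi$.*

(b) *If $\nu\ge n^{1/4}$, the law of $(Q(\mathbf z_i)/(\sqrt2\kappa),\ L(\mathbf z_i)/\sqrt\kappa)_{i\in\mathcal I}$ is $\approx\Phi_{\boldsymbol\Omega_{\mathcal I}}$, uniformly over $\mathcal I\subseteq\mathcal A^c$ of size $\ell$.*

**Proof of Lemma A.2.** We compare explicit densities, in the spirit of Diaconis and Freedman (1987). Let $\mathcal L_h$ consist of the vectors of $\mathcal L$ supported on slice $h$. Its dimension is $N_h=n_h-O(1)$. The orthogonal complement $\mathcal M$ of $\bigoplus_h\mathcal L_h$ in $\mathcal L$ has bounded dimension.

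Put $\mathbf A_h=\mathbf U^{\mathrm T}\mathbf P_{\mathcal L_h}\mathbf U$. The density of $(\mathbf P_{\mathcal M}\mathbf U,\mathbf A_1,\ldots,\mathbf A_{H-1})$ is proportional to

$$\prod_{h=1}^H\det(\mathbf A_h)^{(N_h-\ell-1)/2},\qquad \mathbf A_H=\mathbf I-\mathbf U^{\mathrm T}\mathbf P_{\mathcal M}\mathbf U-\sum_{h<H}\mathbf A_h, \tag{A.5}$$

on the set where all $\mathbf A_h$ are positive definite. To see this, regard $\mathbf U$ as a standard normal matrix conditioned on having Gram matrix $\mathbf I$. Before conditioning, the $\mathcal M$ block is normal and the other blocks have independent Wishart Gram matrices. The product of their exponential factors is constant once the total Gram matrix is fixed.

Change variables to
$$\boldsymbol\Gamma=\sqrt n\,\mathbf P_{\mathcal M}\mathbf U,\qquad \mathbf E_h=\sqrt{n/\hat p_h}\,(\mathbf U^{\mathrm T}\mathbf D_h\mathbf U-\hat p_h\mathbf I).$$
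Then $\sum_h\sqrt{n_h}\,\mathbf E_h=\mathbf 0$. Since $\mathbf D_h$ fixes $\mathcal L_h$ and annihilates $\mathcal L_g$ for $g\ne h$,
$$\mathbf A_h=\hat p_h\big(\mathbf I+n_h^{-1/2}\mathbf E_h-n_h^{-1}\boldsymbol\Gamma^{\mathrm T}\mathbf D_h\boldsymbol\Gamma\big).$$
The change of variables is triangular, with constant Jacobian. On the region where all coordinates of $\boldsymbol\Gamma$ and the $\mathbf E_h$ are at most $\log n$ in absolute value, the logarithm of (A.5) equals

$$\text{const}+\frac12\sum_h\sqrt{n_h}\,\mathrm{tr}\,\mathbf E_h-\frac12\mathrm{tr}(\boldsymbol\Gamma^{\mathrm T}\boldsymbol\Gamma)-\frac14\sum_h\mathrm{tr}(\mathbf E_h^2)+O\Big(\frac{\log^3n}{\sqrt n}\Big).$$

The first sum is zero. The two quadratic terms define a normal law under which $\boldsymbol\Gamma$ is standard normal and independent of $(\mathbf E_h)_h$. Under that law, the coordinates of $(\mathbf E_h)_h$ in an orthonormal basis of the hyperplane are $k$ independent symmetric normal matrices, with diagonal variance 2 and off-diagonal variance 1.

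The complement of the region has probability at most $Ce^{-c\log^2n}$ under both laws; for the true law, use (A.2) and polarization. Normalizing shows that the density ratio on the region is $1+O(n^{-1/2}\log^3n)$.

If $\boldsymbol\gamma_j$ is the $j$th column of $\boldsymbol\Psi^{1/2}$, then $Q_h(\mathbf x_j)=\boldsymbol\gamma_j^{\mathrm T}\mathbf E_h\boldsymbol\gamma_j$. Also $L_h(\mathbf x_j)=\mathbf a_h^{\mathrm T}\boldsymbol\Gamma\boldsymbol\gamma_j$, because $\mathbf P_{\mathcal L}\mathbf a_h=\mathbf P_{\mathcal M}\mathbf a_h$. Under the normal law these linear maps have the required covariances, which proves (a).

For inactive indices, $\mathbf f_i=\mathbf 0$ and $\tilde{\mathbf V}^{\mathrm T}\tilde{\mathbf V}=\boldsymbol\Omega_{\mathcal I}$. Lemma A.1(b), (A.1) and Bernstein's inequality give $\|\boldsymbol\Psi-\boldsymbol\Omega_{\mathcal I}\|\le C\nu^{-1/2}\log n$, except with probability $Ce^{-c\log^2n}$. For such $\boldsymbol\Psi$, the densities of $\Phi_{\boldsymbol\Psi}$ and $\Phi_{\boldsymbol\Omega_{\mathcal I}}$ have ratio $1+O(\nu^{-1/2}\log^3n)=1+O(n^{-1/9})$ on the ball of radius $\log n$. Both laws give mass at most $Ce^{-c\log^2n}$ to its complement. Integrating (a) over $\boldsymbol\Psi$ proves (b). ∎

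**Proof of Proposition 2.** Put $S_i=T_i/\kappa^2$. For inactive $i$, its normal counterpart in Lemma A.2(b) is $S_i^*=4|\boldsymbol\xi_i|^2+4|\boldsymbol\zeta_i|^2/\kappa$. Define
$$N(\mathcal B)=\#\{i\in\mathcal A^c:S_i\in\mathcal B\},\qquad G(\mathcal B)=\sum_{i\in\mathcal A^c}P(S_i^*\in\mathcal B).$$
Fix $a>1$, and call the integer powers of $a$ grid points.

*Step 1: small values.* Let $\psi(t)=\{t\min(1,\kappa t)\}^{k/2}$. For $0<t\le1$,

$$c\,\psi(t)\le P(t/a<S_i^*\le t)\le P(S_i^*\le t)\le C\psi(t). \tag{A.6}$$

The upper bound follows by bounding each of the two terms of $S_i^*$ by $t$. For the lower bound, require $4|\boldsymbol\xi_i|^2\in(t/a,t/\sqrt a\,]$ and $4|\boldsymbol\zeta_i|^2/\kappa\le t(1-a^{-1/2})$.

Define $t_*$ by $m\psi(t_*)=1$. Then $m^{-2/k}\le t_*\le m^{-1/k}$. For $x\ge1$, the ratio $\psi(xt)/\psi(t)$ lies between $x^{k/2}$ and $x^k$.

Let $\delta_{\mathcal I}$ be the largest absolute off-diagonal entry of $\boldsymbol\Omega_{\mathcal I}$, or zero if $\ell=1$. Differentiate the normal density along the segment joining $\boldsymbol\Omega_{\mathcal I}$ to its diagonal. By (A.1), the density of $\Phi_{\boldsymbol\Omega_{\mathcal I}}$ differs from the product of its $\ell$ marginal densities by at most $C\delta_{\mathcal I}e^{-c|\mathbf x|^2}$ at each point $\mathbf x$. The integral of this bound over $\{S_i^*\le t\text{ for all }i\in\mathcal I\}$ is at most $C\delta_{\mathcal I}\psi(t)^\ell$.

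By (A.1) and the Cauchy–Schwarz inequality, the average of $\delta_{\mathcal I}$ over inactive sets is $O(m^{-1/2})$. Lemma A.2(b) now gives, for $t_*\le t\le1$ and $\mathcal B_1,\ldots,\mathcal B_\ell\subseteq[0,t]$,

$$\sum_{\substack{i_1,\ldots,i_\ell\in\mathcal A^c\\ \text{distinct}}}P(S_{i_j}\in\mathcal B_j\text{ for all }j)=\prod_{j=1}^\ell G(\mathcal B_j)+O\big(m^{-1/9}\{m\psi(t)\}^\ell\big). \tag{A.7}$$

Here we used $m\le n$, and the fact that repeated indices contribute $O(m^{\ell-1}\psi(t)^\ell)$ to the product.

Taking $\ell=1,2$ and applying Chebyshev's inequality, we get
$$P\{N((t/a,t])=0\}\le\frac{C}{m\psi(t)}+Cm^{-1/9}.$$
Fix $x\ge1$, and sum over the $O(\log m)$ grid points in $[xt_*,1]$. The probability that any of these intervals is empty is at most $Cx^{-k/2}+o(1)$.

*Step 2: large values.* Put $\bar w_i=w_i/\kappa^2\asymp1$ and $\bar u=u_n/\kappa^2\asymp\log m$. The variable $S_i^*$ is a weighted sum of $2k$ independent $\chi^2_1$ variables, with largest weight $\bar w_i\{1+o(1)\}$. Hence $\log P(S_i^*>t)\sim-t/(2\bar w_i)$ as $n,t\to\infty$, uniformly in $i$. For large $n$ and $t\ge t_0(a)$, it follows that

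$$P(S_i^*>at)\le e^{-\sqrt a\,t/(2\bar w_i)},\qquad P(t/a<S_i^*\le t)\ge e^{-t/(2\sqrt a\,\bar w_i)}.$$

The first bound, (3.1) and Lemma A.2(b) give $P(T_{[m]}>au_n)\to0$. The second bound and (3.1) give $G((t/a,t])\ge m^c$ for $t_0\le t\le\bar u$. The same conclusion holds for $1\le t\le t_0$, where each summand is bounded below.

Fix $t\in[1,\bar u]$ and consider the events
$$\mathcal E_i=\{t/a<S_i\le t,\ \ |L(\mathbf z_i)|^2\le C_0\kappa\log m\},\qquad i\in\mathcal A^c.$$
For large $C_0$, the second restriction removes probability at most $m^{-2}$. Thus $\sum_iP(\mathcal E_i)\ge m^c/2$.

Join two inactive indices $i\ne j$ if $|\omega_{ij}|>(\log m)^{-2}$. By (A.1), the degrees in this graph are at most $K^2\log^4m$. So $\mathcal A^c$ splits into $O(\log^4m)$ classes with no internal edge. In one class, $\sum_iP(\mathcal E_i)\ge m^{c'}$ for a constant $c'>0$.

For distinct $i,j$ in that class, the normalized vector in Lemma A.2(b) has squared norm $O(\log m)$ on $\mathcal E_i\cap\mathcal E_j$. There the logarithm of the ratio between the joint normal density and the product of its marginals is $O(|\omega_{ij}|\log m)$. Therefore
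$$P(\mathcal E_i\cap\mathcal E_j)\le(1+C/\log m)P(\mathcal E_i)P(\mathcal E_j)+Ce^{-c\log^2n}.$$
Chebyshev's inequality gives $P\{N((t/a,t])=0\}\le C/\log m$. There are $O(\log\log m)$ grid points in $[1,\bar u]$, so all their intervals are occupied with probability tending to one. In particular, $P(a^{-2}u_n\le T_{[m]}\le au_n)\to1$. As $a>1$ is arbitrary, (a) follows.

*Step 3: all ratios.* By Steps 1 and 2, together with (A.6) and (A.7), the following hold simultaneously with probability at least $1-Cx^{-k/2}-o(1)$:

- every inactive $S_i$ lies in $[t_*/x,\ a\bar u]$;
- the interval $(t/a,t]$ is occupied for every grid point $t\in[xt_*,\bar u]$.

On this event, let $y<y'$ be consecutive inactive values. If $y\ge xt_*$, then $y'\le a^3y$. Otherwise the smallest grid point $t\ge ay$ would satisfy $t<a^2y<y'/a\le\bar u$, and its occupied interval would lie inside $(y,y')$. If $y<xt_*$, the smallest grid point $t\ge axt_*$ shows that $y'\le a^2xt_*$, so $y'/y\le a^2x^2$. This proves $\mathcal R_1=O_P(1)$.

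Markov's inequality gives $P\{N([0,xt_*])\ge j\}\le Cx^k/j$. Thus
$$\limsup_nP(\mathcal R_j>a^3)\le Cx^{-k/2}+Cx^k/j.$$
Letting $j\to\infty$ and then $x\to\infty$ proves (b).

*Step 4: the smallest values.* Consider finitely many disjoint intervals whose endpoints are fixed multiples of $t_*$. Formula (A.7) gives all joint factorial moments of their counts. Along any subsequence on which their $G$-measures converge, the counts therefore converge to independent Poisson variables.

By (A.6), $G([0,t_*/x])\ge cx^{-k}$ and $G([0,t_*])\le C$. So, with probability bounded away from zero, there is exactly one inactive value in $[0,t_*/x]$ and none in $(t_*/x,t_*]$. In that case $\mathcal R_1>x$, which proves (c).

In the first case of (3.2), $\kappa t_*\to0$. The ellipsoid $\{S_i^*\le xt_*\}$ then shrinks to the origin in all $2k$ coordinates, and its probability is asymptotic to its volume times the density at zero. In the second case, $\kappa t_*\to\infty$, so $|\boldsymbol\zeta_i|^2/\kappa=o_P(t_*)$. Independence of $\boldsymbol\xi_i$ and $\boldsymbol\zeta_i$ then gives $P(S_i^*\le xt_*)\sim P(4|\boldsymbol\xi_i|^2\le xt_*)$. Both statements are uniform in $i$. Hence, for every $x>0$,
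$$G([0,xt_*])\sim x^s\,G([0,t_*]).$$

Pass to a subsequence on which $G([0,t_*])\to g\in(0,\infty)$. The points $g(S_i/t_*)^s$ converge to a unit-rate Poisson process $\Pi_1<\Pi_2<\cdots$ on $[0,\infty)$. The ratios $\Pi_j/\Pi_{j+1}$ are independent $\mathrm{Beta}(j,1)$ variables. For fixed $l$, the probability that the $l$ lowest consecutive ratios are all at most $x$ thus tends to $\prod_{j\le l}(1-x^{-sj})$. This limit does not depend on the subsequence. Part (b) allows $l\to\infty$, and (d) follows. ∎

**Proof of Theorem 1.** By passing to subsequences, we may assume that $p$ is constant or tends to infinity.

Suppose first that $\Lambda_n\to\infty$. Since $\theta_{(q)}\le C$, we have $\nu/\sqrt n\to\infty$. Proposition 1 gives $T_i/(n\theta_i)\to1$ in probability, uniformly on $\mathcal A$. Moreover, $\mathcal R_1$, $T_{[m]}/(\kappa^2\log p)$ and its reciprocal are all $O_P(1)$. This follows from Proposition 2 if $p\to\infty$, and from Lemma A.2(b) if $p$ is constant. So the active predictors rank first with probability tending to one, and:

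- the largest ratio among active statistics is $\Delta_n\{1+o_P(1)\}$ when $q\ge2$;
- both $r_q/\Lambda_n$ and $\Lambda_n/r_q$ are $O_P(1)$;
- the largest ratio among inactive statistics is $O_P(1)$.

This proves (a). It also shows that $P(\hat{\mathcal A}=\mathcal A)\to0$ along any subsequence on which $\Lambda_n\to\infty$ and $\Lambda_n/\Delta_n\to0$.

It remains to show that the MRC is inconsistent along a subsequence on which $\Lambda_n$ is bounded. Let $i$ be the weakest active index. After a further extraction, one of three cases holds.

*Case 1: $p\to\infty$ and $\nu\ge n^{1/4}$.* Use (A.4) with $t=\log p$, and Proposition 2(a). They give a constant $x>1$ such that $P(T_i/T_{[m]}\le x)\to1$. On this event, correct selection requires $\mathcal R_1\le r_q\le x$. By Proposition 2(c), this fails with probability bounded away from zero.

*Case 2: $p$ is constant.* Take distinct inactive $j,l$ and a small $\varepsilon>0$. Lemma A.2(b) gives $P(S_j\le\varepsilon,\ S_l\ge1)\ge c\varepsilon^k-o(1)$. Since $n\theta_i$ is bounded, (A.4) gives $P\{S_i>C\log(1/\varepsilon)\}\le C\varepsilon^{k+1}$. For small fixed $\varepsilon$, the event
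$$S_j\le\varepsilon,\qquad S_l\ge1,\qquad S_i\le C\log(1/\varepsilon)$$
therefore has probability bounded away from zero. On it, either the active predictors do not rank first, or $r_q\le C\log(1/\varepsilon)<\varepsilon^{-1/p}\le\mathcal R_1$. Selection fails either way.

*Case 3: $\nu<n^{1/4}$.* Now $p/n\to1$ and $n^{3/4}<\kappa\le n$. Take an inactive $j$, and let $\mathcal I=\{i,j\}$. Since $\mathbb N^{\mathrm T}\mathbf f_i\sim N(\mathbf 0,|\mathbf f_i|^2\mathbf I_{p-d})$,
$$|\tilde{\mathbf v}_i|^2=|\mathbf v_i|^2+|\mathbf b_i|^2+o_P(1),\qquad \tilde{\mathbf v}_i^{\mathrm T}\tilde{\mathbf v}_j=\omega_{ij}+o_P(1).$$
Hence $\tilde{\mathbf V}^{\mathrm T}\tilde{\mathbf V}=\boldsymbol\Omega_{\mathcal I}+o_P(1)$.

The laws of $\mathrm{Wishart}_2(\nu+1,\mathbf I)/\nu$, $\nu\ge1$, form a tight family in the open positive definite cone. So the matrix $\boldsymbol\Psi$ of Lemma A.1(b) has eigenvalues in $[c,C]$ with probability at least $1/2$. Lemma A.2(a) then gives
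$$P\{|Q(\mathbf y_i)|\le\kappa,\ |Q(\mathbf y_j)|\ge2\kappa\}\ge c.$$
For $l\in\mathcal I$ we have $|\mathbf y_l|^2=O_P(\kappa)$. Lemma A.1(a) and (A.3) thus give $\sqrt{T_l}=\sqrt2\,|Q(\mathbf y_l)|+O_P(\sqrt n)$. As $\sqrt n=o(\kappa)$, the probability that $T_j>T_i$ is bounded away from zero. ∎

**Proof of Theorem 2.** Since $\rho>0$, we have $\nu^2\ge cn\log p$, so Propositions 1 and 2 apply. The assumption $\log q=o(\log p)$ gives $T_i/(n\theta_i)\to1$ in probability, uniformly on $\mathcal A$. Hence
$$\min_{i\in\mathcal A}T_i\big/T_{[m]}\to\rho$$
in probability. This proves (a).

If $\rho>1$, the active predictors rank first with probability tending to one. In addition, $r_q\to\rho$ in probability, and all earlier ratios are at most $\Delta_n\{1+o_P(1)\}$. When $\rho>\limsup\Delta_n$, it follows for every $\varepsilon>0$ that
$$P(\mathcal R_1\le\rho-\varepsilon)-o(1)\le P(\hat{\mathcal A}=\mathcal A)\le P(\mathcal R_1\le\rho+\varepsilon)+o(1).$$
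Proposition 2(d) and continuity of the product on $(1,\infty)$ prove (b).

For large $n$, $q<p-\lceil\log p\rceil$. The largest inactive ratio that survives trimming is $\mathcal R_{\lceil\log p\rceil}$, which tends to one in probability by Proposition 2(b). Both assertions in (c) follow. ∎

**Proof of Theorem 3.** (a) The Marcinkiewicz–Zygmund law states that the sample mean of i.i.d. variables with a finite moment of order $4/3$ has error $o(n^{-1/4})$ almost surely. It applies to all the sample moments in $T_i$.

By (C1), $E(\mathbf W|\mathbf F,Y)=\boldsymbol\beta\mathbf F$. For inactive $i$, this and (C2) give $E(W_i|\mathbf F,Y)=0$ and $E(W_i^2|\mathbf F,Y)=\omega_{ii}$. Every quantity squared in $\hat\tau_{i,1}$ and $\hat\tau_{i,2}$ is then a smooth function of sample moments that vanishes at the population moments. Thus $T_i=o_P(\sqrt n)$.

For a lower bound, choose $h$ such that $R_h$ is not affine in $\mathbf X$. The population least squares slope of $R_h$ on $\mathbf X$ is $\boldsymbol\gamma=E(\mathbf WR_h)=\boldsymbol\beta E(\mathbf FR_h)$. The residual $\epsilon=R_h-p_h-\boldsymbol\gamma^{\mathrm T}(\mathbf X-\boldsymbol\mu)$ is therefore a function of $(\mathbf F,Y)$, and $E\epsilon^2>0$. The sample slope satisfies

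$$\hat{\boldsymbol\gamma}-\boldsymbol\gamma=\hat{\boldsymbol\Sigma}^{-1}\frac1n\sum_{j=1}^n(\mathbf X_j-\bar{\mathbf X})\epsilon_j=\frac1n\sum_{j=1}^n\mathbf W_j\epsilon_j+o_P(n^{-1/2}),$$

because both $\hat{\boldsymbol\Sigma}^{-1}-\boldsymbol\Omega$ and the first average are $o_P(n^{-1/4})$, and $(\bar{\mathbf X}-\boldsymbol\mu)\bar\epsilon=O_P(n^{-1})$.

For inactive $i$, $\gamma_i=0$ and $E(W_i^2\epsilon^2)=\omega_{ii}E\epsilon^2\in(0,\infty)$. So $\sqrt n\,\hat\gamma_i$ has a nondegenerate normal limit. Since $T_i\ge4n\hat\gamma_i^2/\hat p_h$, we get $1/T_i=O_P(1)$.

For active $i$, $T_i/n\to\theta_i>0$. The active ratios are thus $O_P(1)$, the inactive ratios are $o_P(\sqrt n)$, and $r_q/\sqrt n\to\infty$ in probability. This proves (a).

(b) Choose $a$ with $\max(2,r)<a<8/3$. Let $X_1,X_2,X_3$ be independent, with $X_1$ and $X_3$ standard normal. Let $X_2$ have a symmetric density, unit variance, and $P(|X_2|>x)=cx^{-a}$ for large $x$. Take $Y=I(X_1>0)$, with the two values of $Y$ as slices. Then $\mathcal A=\{1\}$, and the assumptions of the theorem hold. The slice means span the central space, and all conditional expectations given $Y$ of first and second order are bounded. Hence the hypotheses of Yu and Dong (2016) hold as well.

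We have $T_1/n\to\theta_1>0$ and $T_2/n\to0$ in probability. Given the first two data columns, the direction of $\mathbf z_3$ is uniform in a subspace of codimension three, and $|\mathbf z_3|^2\to1$ in probability. The argument for (A.2) gives $T_3=O_P(1)$.

The off-diagonal entries of $\hat{\boldsymbol\Sigma}$ are $O_P(n^{-1/2})$, since products of independent coordinates have finite variance. Thus $\hat{\boldsymbol\Sigma}^{-1}\mathbf e_2=\{1+o_P(1)\}\mathbf e_2+O_P(n^{-1/2})$. For the slice $h$ on which $Y=1$,

$$|\mathbf D_h\mathbf z_2|^2-\hat p_h|\mathbf z_2|^2=\{1+o_P(1)\}\frac1n\sum_{j=1}^n\Big(Y_j-\frac12\Big)X_{j2}^2+O_P(n^{-1/2}).$$

The summands are symmetric and have exact power tails of index $a/2\in(1,4/3)$. Their sum divided by $n^{2/a}$ converges to a nondegenerate symmetric stable law (Feller (1971, Chapter XVII)), which has no atom at zero. Consequently $n^{4/a-1}/T_2=O_P(1)$.

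Since $4/a-1>1/2$, we have $T_2/\sqrt n\to\infty$ in probability. Therefore $T_1/T_2=o_P(\sqrt n)$, while $T_2/(\sqrt n\,T_3)\to\infty$ in probability. The MRC selects $\{1,2\}$ with probability tending to one. ∎

## References

Cook, R. D. (2004). Testing predictor contributions in sufficient dimension reduction. *Ann. Statist.* **32**, 1062-1092.

Devroye, L. (1984). The largest exponential spacing. *Utilitas Math.* **25**, 303-313.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* **23**, 397-423.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, New York.

Huang, D., Li, R. and Wang, H. (2014). Feature screening for ultrahigh dimensional categorical data with applications. *J. Bus. Econom. Statist.* **32**, 237-244.

Ipsen, Y., Maller, R. and Resnick, S. (2019). Ratios of ordered points of point processes with regularly varying intensity measures. *Stochastic Process. Appl.* **129**, 205-222.

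Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. *Ann. Statist.* **42**, 1751-1786.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Statist.* **40**, 694-726.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence.

Li, B. and Wang, S. (2007). On directional regression for dimension reduction. *J. Amer. Statist. Assoc.* **102**, 997-1008.

Luo, R., Wang, H. and Tsai, C. L. (2009). Contour projected dimension reduction. *Ann. Statist.* **37**, 3743-3778.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55**, 5728-5741.

Xia, Q., Xu, W. and Zhu, L. (2015). Consistently determining the number of factors in multivariate volatility modelling. *Statist. Sinica* **25**, 1025-1044.

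Yu, Z. and Dong, Y. (2016). Model-free coordinate test and variable selection via directional regression. *Statist. Sinica* **26**, 1159-1174.

Yu, Z., Dong, Y. and Shao, J. (2016). On marginal sliced inverse regression for ultrahigh dimensional model-free feature selection. *Ann. Statist.* **44**, 2594-2623.

Yu, Z., Dong, Y. and Zhu, L.-X. (2016). Trace pursuit: a general framework for model-free variable selection. *J. Amer. Statist. Assoc.* **111**, 813-821.

Zhao, Z. and Xing, X. (2022). On the testing of multiple hypothesis in sliced inverse regression. arXiv:2210.05873.

Zhu, X., Wang, T. and Zhu, L. (2016). Dimensionality determination: a thresholding double ridge ratio criterion. arXiv:1608.04457.
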